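# Hierarchical Shortest Path Problems Beyond Regular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal paths in directed graphs weighted by a lexicographic product $S_1\times\dots\times S_n$ of cost monoids. Slutsky, Yershov, Wongpiromsarn, and Frazzoli solved this problem in polynomial time when every factor is regular. We attach to each cost monoid a *ladder index*, which equals $1$ exactly for the regular ones. Given upper bounds $k_1,\dots,k_{n-1}$ on the indices of all factors but the last, we find an optimal path and the optimal subgraph in $O((n+\log K)\,Km\log(Km))$ steps. Here $m$ is the number of edges, $K=k_1\cdots k_{n-1}$, and a monoid operation counts as one step.

We also classify the powers $S^n$, with $n$ part of the input. The problem is NP-hard for every non-regular $S$. Under the Exponential Time Hypothesis, and for efficiently computable $S$, it is solvable in time $2^{O(n)}$ times a polynomial if and only if $S$ has finite index. Under the Strong Exponential Time Hypothesis, the exponent of $K$ in our bound cannot be lowered.

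## 1 Introduction

A motion planner often has to respect many rules of unequal importance. In the rulebook approach [4], each rule assigns a cost to a path, and in the hierarchical case these costs are compared in order of priority. A single rule is naturally modeled by a cost monoid, over which Dijkstra's algorithm remains correct [5]. A hierarchy of rules gives a lexicographic product of cost monoids, or *multicost*, over which it may fail. Gurney and Griffin [7] study when such products retain the properties needed by routing algorithms. Computing the entire Pareto front is always possible, but the front can be exponentially large [8].

The closest earlier work is that of Slutsky, Yershov, Wongpiromsarn, and Frazzoli [13]. Their algorithm treats the rules one at a time and discards the edges that lie on no optimal path. They prove that it is correct and runs in polynomial time if all factors are *regular*, which means that the surviving edges cannot be recombined into a worse path. They exhibit a non-regular monoid with five elements and propose more general costs as a direction for further work. Finite monoids can be handled by the standard product of the graph with an automaton (see [3]). The size of that product depends on the cardinalities of the monoids, so it does not even recover the regular case.

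Our main contribution is to replace regularity by a numerical invariant, the ladder index, and to show that it controls the complexity of the problem.

- For any fixed multicost whose factors, except possibly the last, have finite index, we solve the problem with $O(m\log m)$ monoid operations and other steps (Theorem 1). The monoids may be infinite and noncommutative, and the graph may have cycles. The algorithm uses only products, comparisons, and upper bounds on the indices. For regular multicosts it has the running time $O(nm\log m)$ of the algorithm in [13] with binary heaps.
- When the number $n$ of rules is part of the input, every non-regular monoid gives an NP-hard problem. Under the Exponential Time Hypothesis (ETH), every monoid of index at least $k\ge2$ forces a factor $k^{\Omega(n)}$ (Theorem 2).
- Under the Strong Exponential Time Hypothesis (SETH), the factor $K$ cannot be replaced by $K^{1-\epsilon}$, even at the price of an arbitrary polynomial in the input length (Theorem 3).

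The algorithm splits vertices as well as deleting edges. The resulting graph is an instance of the Myhill–Nerode construction [12]. On acyclic graphs we compute it by adapting the interval memoization that Abío et al. [2] and Minato et al. [11] developed for decision diagrams with additive integer costs. That method needs a recursion without cycles. The new ingredient is a pumping property implied by finite index. Together with Tarjan's hierarchy of strong components [14], it lets us construct an entire strong component of the output before knowing the rest.

Section 2 fixes the setting. Section 3 shows what goes wrong without regularity and defines the index. Section 4 introduces the optimal cover, and Section 5 computes it. The iterated algorithm is given in Section 6 and the lower bounds in Section 7.

## 2 Shortest Path Problem with Multicosts

**Definition 1.** We use the following notions from [13].

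- A **cost monoid** is a monoid $S$ with a total order in which the unit $\mathbf 1$ is the least element, and $a\le b$ implies $ac\le bc$ and $ca\le cb$ for all $c$.
- A **multicost** is a product $S_1\times\dots\times S_n$ of cost monoids with the coordinatewise operation and the lexicographic order.
- A cost monoid is **regular** if $ac=ad=bc$ implies $bd\le ac$. By [13, Lemma 2], this is equivalent to the definition by graphs mentioned above.

We write $\mathbf R_+$ for the nonnegative reals under addition. In any cost monoid, deleting factors from a product does not increase it.

Let $\mathcal G=(V,E)$ be a finite directed graph with a root $v_r$, a goal $v_g$, and a weight $w(e)$ on each edge. The origin and target of $e$ are $\mathrm o(e)$ and $\mathrm t(e)$. We allow parallel edges, which can be eliminated by subdivision with unit weights. Paths may be empty and may repeat vertices and edges. The set of paths from $u$ to $v$ is $\mathcal P(u,v)$, and the cost $w(p)$ is the ordered product of the weights along $p$.

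A path in $\mathcal P(v_r,v_g)$ is **optimal** if it has the least cost. Removing a cycle increases no coordinate, so an optimal path exists whenever the goal is reachable. The **optimal subgraph** $\mathcal{OG}$ is the union of the optimal paths.

**Problem 1 (GSPP).** Given a graph weighted by a multicost, find an optimal path or report that the goal is unreachable.

We call $\mathcal G$ **trim** if no edge leaves $v_g$ and every vertex lies on a path from $v_r$ to $v_g$. A reachability test, the addition of a new goal joined to the old one by a unit edge, and the deletion of useless vertices reduce the problem to trim graphs. We assume in Sections 4–6 that $\mathcal G$ is trim and has $m\ge2$ edges, so $|V|\le m+1$. In those sections a product or comparison in a cost monoid takes one step, as in [13].

For a single cost monoid, let $v.come$ and $v.go$ be the least costs in $\mathcal P(v_r,v)$ and $\mathcal P(v,v_g)$. Dijkstra's algorithm computes these values in $O(m\log m)$ steps [5]. If $c$ is the optimal cost, then by [13, Lemma 1]

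$$e\in\mathcal{OG}\iff \mathrm o(e).come\;\,w(e)\;\,\mathrm t(e).go=c. \tag{1}$$

## 3 Failure of Edge Deletion and the Ladder Index

Consider the non-regular monoid $F=\{\mathbf 1<\alpha<\beta<\gamma<\infty\}$ of [13, Table 1]. Here $\alpha\alpha=\alpha\beta=\beta\alpha=\gamma$, and every other product of two non-units is $\infty$. Take the multicost $F\times\mathbf R_+$ and a graph with vertices $v_r,v,v_g$. Join $v_r$ to $v$, and also $v$ to $v_g$, by two edges of weights $(\alpha,1)$ and $(\beta,0)$.

All four edges lie on paths that are optimal for $F$, so the first rule deletes nothing. The second rule then selects the path of cost $(\infty,0)$, which is the worst of the four. The remedy is to keep two copies of $v$, recording whether it was entered at cost $\alpha$ or $\beta$. The next definition measures how many copies may be needed.

**Definition 2.** A **ladder** of length $k$ and value $c$ in a cost monoid $S$ consists of elements $a_1,\dots,a_k,b_1,\dots,b_k$ such that

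$$a_ib_j=c\ \text{ for } i\le j,\qquad a_ib_j>c\ \text{ for } i>j.$$

The **index** of $S$ is the supremum of the lengths of its ladders.

This is the half-graph pattern familiar from model theory, with the added requirement that no product falls below $c$. Ladders can be shortened by dropping their last elements. A ladder of length $2$ is precisely a violation $a_1b_2=a_1b_1=a_2b_2<a_2b_1$ of regularity. Hence **a cost monoid is regular if and only if its index is $1$.**

In a ladder, the $a_i$ strictly increase and the $b_j$ strictly decrease. If $k\ge2$, then $a_1\ne\mathbf 1$ because $a_1b_1=a_1b_k$, and $b_k\neq\mathbf 1$ because $a_1b_k=a_kb_k$.

**Example 1.**

1. A finite cost monoid has index at most its cardinality. The index of $F$ is $2$. Indeed, a ladder of length $k\ge2$ has $a_ib_k<\infty$ with both factors non-units, so each $a_i$ is $\alpha$ or $\beta$.

2. The *ordinal sum* of a totally ordered family of cost monoids models rules in which only the worst severity level counts. The units are identified, non-units are ordered first by level, and a higher level absorbs a lower one. Its index is the supremum of the indices of the summands. To see this, note that no element of a ladder exceeds its value $c$, while every $a_ib_j$ is at least $c$. Replacing the elements below the level of $c$ by $\mathbf 1$ therefore changes no product. For instance, infinitely many copies of $F$ give an infinite monoid of index $2$.

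3. Fix integers $D\ge2$ and $T\ge0$. Take $(0,0)$ and the integer pairs $(d,t)$ with $d\ge1$, $t\ge0$, under addition and the lexicographic order. Merge $(D,0),\dots,(D,T)$ into one element $\mathsf{ok}$, and merge all larger pairs into $\infty$. Both classes are intervals, and a non-unit multiplies both to $\infty$. The quotient is thus a commutative cost monoid $Q_{D,T}$, which describes a trip with $D$ legs and deadline $T$.

   Its index is $T+1$. A ladder of length $k\ge2$ must have value $\mathsf{ok}$, since cancellation holds for products below $\mathsf{ok}$ and nothing exceeds $\infty$. The $a_i$ then share their first coordinate and have distinct second coordinates in $\{0,\dots,T\}$. The bound is attained by $a_i=(1,i-1)$ and $b_j=(D-1,T+1-j)$.

## 4 Optimal Cover

**Definition 3.** A **cover** of a set $\Pi\subseteq\mathcal P(v_r,v_g)$ is a graph $\mathcal H$ with a root and a goal, together with a homomorphism $\mathcal H\to\mathcal G$ that preserves the root and the goal and maps the root-to-goal paths of $\mathcal H$ onto $\Pi$. Each edge of $\mathcal H$ inherits the weight of its image.

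In this section and the next, $\mathcal G$ is weighted by one cost monoid $S$ of index at most $k<\infty$, and $c$ is the optimal cost.

Call $x\in S$ **admissible** at $v$ if $x\ge v.come$. In that case $xy\ge c$ for every $y\ge v.go$. For admissible $x$, put

$$L(v,x)=\{q\in\mathcal P(v,v_g): x\,w(q)=c\},\qquad [v,x]=(v,L(v,x)).$$

For admissible $x$ and $x'$ we have

$$x\le x'\implies L(v,x)\supseteq L(v,x'), \tag{2}$$

so these sets form a chain. If $p\in\mathcal P(v,u)$, then $x\,w(p)$ is admissible at $u$, and

$$L(u,x\,w(p))=\{q\in\mathcal P(u,v_g): pq\in L(v,x)\}. \tag{3}$$

Thus $[v,x]\cdot p=[u,x\,w(p)]$ is well defined.

A **state** over $v$ is a pair $[v,w(p)]$ with $p\in\mathcal P(v_r,v)$. It is **live** if its set of paths is nonempty, and **dead** otherwise.

**Definition 4.** The **optimal cover** $\mathcal U$ has the live states as vertices. For each live state $s$ over $v$ and each edge $e$ leaving $v$, it has an edge from $s$ to $s\cdot e$ provided that $s\cdot e$ is live. Its root is $[v_r,\mathbf 1]$ and its goal is $[v_g,c]$.

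A root-to-goal path is optimal if and only if all its initial segments lead to live states. Hence $\mathcal U$ is a trim cover of the set of optimal paths.

**Lemma 1 (Size of the Optimal Cover).** *The graph $\mathcal U$ has at most $k$ vertices over each vertex of $\mathcal G$, and at most $km$ edges. No cover of the optimal paths has fewer vertices than $\mathcal U$ over any vertex.*

*Proof.* Let $L_1\supsetneq\dots\supsetneq L_r$ belong to distinct live states over $v$, with $L_i=L(v,w(p_i))$. Put $L_{r+1}=\emptyset$ and choose $q_j\in L_j\setminus L_{j+1}$. Then $p_iq_j$ is optimal exactly when $i\le j$. The costs $w(p_i)$ and $w(q_j)$ form a ladder, so $r\le k$. The bound on edges follows.

In any cover, lift each $p_iq_i$ and consider the vertex reached after $p_i$. If these vertices coincided for some $i>j$, the cover would contain a lift of the non-optimal path $p_iq_j$. □

## 5 Computing the Optimal Cover

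The definition of $\mathcal U$ refers to sets of paths that may be infinite. We first describe its strong components. We then show that each state can be recognized by two elements of $S$.

For an edge weight $g$, let $\mathcal G_{\le g}$ consist of all vertices and the edges of weight at most $g$.

**Definition 5.** A **cluster** is either a single vertex without edges, or a strong component of some $\mathcal G_{\le g}$ that contains an edge. We regard clusters as subgraphs. For a cluster $C$, let $g_C$ be its largest edge weight, or $\mathbf 1$ if it has no edges, and put

$$\omega_C=g_C^{\,|V|+k}.$$

An **exit** of $C$ is an edge that starts in $C$ and is not an edge of $C$. Its target may lie in $C$.

The clusters containing $v$ form a chain $\{v\}=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_h$, along which $g_{C_j}$ is nondecreasing. A nonempty closed path at $v$ lies in a cluster $C_i$ for which $g_{C_i}$ is the largest weight on that path.

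**Lemma 2 (Pumping).** *Let $v,u$ be vertices of a cluster $C$, and let $x$ be admissible at $v$. Then $x\omega_C$ is admissible at $u$. For $y\ge u.go$, the following are equivalent:*

*(a) $x\omega_Cy=c$;*

*(b) $xg_C^{\,j}y\le c$ for all $j\ge0$;*

*(c) $x\,w(p)\,y=c$ for every path $p$ from $v$ to $u$ in $C$.*

*Proof.* Write $g=g_C$ and $x'=xg^{|V|}$. A simple path from $v$ to $u$ in $C$ costs at most $g^{|V|}$. Therefore $x'$ and $x\omega_C=x'g^k$ are admissible at $u$.

Assume (a). The sequence $x'g^jy$, $j\ge0$, is nondecreasing, is at least $c$, and equals $c$ at $j=k$. If it ever exceeds $c$, let $J\ge k$ be the last index at which it equals $c$. Set

$$a_i=x'g^{i-1},\qquad b_j=g^{J+1-j}y\qquad(1\le i,j\le J+1).$$

Then $a_ib_j=x'g^{J+i-j}y$, so these elements form a ladder of length $J+1>k$. This contradiction proves (b).

Condition (b) implies (c), because a path $p$ in $C$ with $j$ edges costs at most $g^j$, and $x\,w(p)$ is admissible at $u$.

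Finally, $C$ contains a path $p^*$ from $v$ to $u$ with $w(p^*)\ge\omega_C$. If $C$ has edges, traverse an edge of weight $g$ at least $|V|+k$ times; otherwise take the empty path. Applying (c) to $p^*$ gives $x\omega_Cy\le c$, and admissibility gives equality. □

By (2) and the implication (a)⇒(b), we have $[u,xf]=[u,x\omega_C]$ whenever $\omega_C\le f\le g_C^{\,j}$ for some $j$. Taking $f=w(p^*)$ and $f=\omega_Cw(e)$, we obtain

$$[v,x]\cdot p^*=[u,x\omega_C],\qquad [\mathrm o(e),x\omega_C]\cdot e=[\mathrm t(e),x\omega_C]\quad\text{for every edge } e \text{ of } C. \tag{4}$$

In particular, if $[v,x]$ is a state, then so is each $[u,x\omega_C]$.

**Lemma 3 (Strong Components of the Optimal Cover).** *Let $[v,x]$ be a state, let $C_0\subsetneq\dots\subsetneq C_h$ be the clusters containing $v$, and put $x_j=x\omega_{C_j}$. Suppose that $[v,x_j]$ is live, and that either $j=h$ or $[v,x_j]\ne[v,x_{j+1}]$. Then*

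$$B=\{[u,x_j]:u\in C_j\}$$

*is a strong component of $\mathcal U$ reachable from $[v,x]$. For every exit $e$ of $C_j$, the state $s_e=[\mathrm o(e),x_j]\cdot e$ is outside $B$.*

*Proof.* By (4), the states in $B$ span a copy of $C_j$. They are therefore live, mutually reachable, and reachable from $[v,x]$. It remains to show that every closed path of $\mathcal U$ through $[v,x_j]$ projects into $C_j$. By (4), such a path then stays in this copy, and both claims follow.

Suppose that the projection $p$ of such a path uses an edge outside $C_j$. Then $p$ lies in a cluster $C_i$ with $i>j$ and has an edge of weight $g_{C_i}$. Hence $j<h$ and $w(p)\ge g_{C_{j+1}}$, which gives

$$x_j\le x_{j+1}\le x_j\,w(p)^{|V|+k}.$$

The outer two elements define the same state, since $[v,x_j]\cdot p=[v,x_j]$. By (2), so does $x_{j+1}$. This contradicts the hypothesis. □

Adjoin to $S$ an absorbing symbol $\top$ larger than all its elements.

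**Definition 6.** A **test pair** for a live state $s=(v,L_s)$ consists of $y_s\in S$ with $y_s\ge v.go$ and $z_s\in S\cup\{\top\}$ such that, for all $x$ admissible at $v$,

$$L(v,x)\supseteq L_s\iff xy_s=c,\qquad L(v,x)\subseteq L_s\iff xz_s>c.$$

The goal state has the test pair $(\mathbf 1,\top)$. For a dead state $s$ over $v$ we put $z_s=v.go$, which satisfies the second equivalence. For additive costs on acyclic graphs, test pairs correspond to the worst accepted and best rejected costs of [11].

**Lemma 4 (Propagation of Tests).** *In the setting of Lemma 3, let $C=C_j$ and $v\ne v_g$. Suppose that every live $s_e$ has a test pair. For $u\in C$, put*

$$y=\omega_C\max_{e:\ s_e\text{ live}}w(e)\,y_{s_e},\qquad z_u=\min_{p,e}\;w(p)\,w(e)\,z_{s_e}, \tag{5}$$

*where $e$ ranges over the exits of $C$ and $p$ over the paths in $C$ from $u$ to $\mathrm o(e)$. Then $(y,z_u)$ is a test pair for $[u,x_j]$.*

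*Proof.* No edge leaves the goal, so $v_g\notin C$. Every path from $u$ to $v_g$ is therefore uniquely of the form $peq$, with $p$ and $e$ as in the statement. By (3) and (4), it belongs to $L(u,x_j)$ if and only if $q\in L_{s_e}$. In particular, some $s_e$ is live, so $y$ is defined. The minimum defining $z_u$ is attained on a simple path. Also $y\ge u.go$, because $\omega_C$ bounds the cost of every simple path in $C$.

Let $x'$ be admissible at $u$. By (3), the inclusion $L(u,x')\subseteq L(u,x_j)$ holds if and only if

$$L(\mathrm t(e),x'w(p)w(e))\subseteq L_{s_e}\quad\text{for all }p,e.$$

This says that $x'w(p)w(e)z_{s_e}>c$ for all $p,e$, or equivalently that $x'z_u>c$.

Similarly, $L(u,x')\supseteq L(u,x_j)$ holds if and only if $x'w(p)w(e)y_{s_e}=c$ for all $p,e$ with $s_e$ live. Since $w(e)y_{s_e}\ge\mathrm o(e).go$, Lemma 2 turns this into the condition that $x'\omega_Cw(e)y_{s_e}=c$ for all such $e$. Each of these products is at least $c$, so the condition is equivalent to $x'y=c$. □

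The algorithm stores the live states found over each vertex in a balanced search tree ordered by inclusion, together with their test pairs. Call a state **known** if it is dead or stored. Given $x$, we recognize a dead state by $x\cdot v.go>c$, and the test pairs compare $L(v,x)$ with any stored set. Thus we can look up or insert $[v,x]$ in $O(\log 2k)$ steps.

**Algorithm 1: OptimalCover**

**Data:** A trim graph $\mathcal G$ weighted by a cost monoid of index at most $k$.
**Result:** The optimal cover $\mathcal U$.

```
 1  compute c, all v.go, and the clusters C with their elements ω_C;
 2  store the goal state with the test pair (1, ⊤);
 3  Find(v_r, 1); return the stored graph;

    procedure Find(v, x)
 4    while [v,x] is not known do
 5      with C_0,…,C_h and x_j as in Lemma 3, find by bisection j such
          that [v,x_j] is not known, and j = h or [v,x_{j+1}] is known;
 6      Build(C_j, x_j);
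 7    return [v,x];

    procedure Build(C, x)
 8    for each exit e of C do s_e = Find(t(e), x·w(e));
 9    store the states [u,x], u ∈ C, with the test pairs (5);
10    join them by a copy of the edges of C;
11    for each exit e with s_e live do add an edge from [o(e),x] to s_e;
```

**Proposition 1.** *Algorithm 1 computes $\mathcal U$ in $O(km\log m\,\log 2k)$ steps.*

*Proof.* We maintain the invariant that the stored states form a union of strong components of $\mathcal U$, closed under successors, with correct edges and test pairs. By (4), every call of `Find` is made on a state.

In line 5, the state $[v,x_0]=[v,x]$ is not known. Declare the index $h+1$ known. Bisection between an unknown index and a larger known index ends at an adjacent pair, and this requires no monotonicity. The resulting $j$ satisfies the hypothesis of Lemma 3. Moreover $v\ne v_g$, since all states over $v_g$ are known from the start. Hence each call of `Build` handles a strong component $B$ that is not yet stored and is reachable from the argument of the calling `Find`.

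By Lemma 3, each live $s_e$ in line 8 lies strictly after $B$ in the acyclic order of strong components. Every call of `Build` nested in the call for $B$ therefore handles a component strictly after $B$. It follows that the recursion has finite depth and that no component is built twice. Each iteration of line 4 stores a new component, so all loops terminate. Lemma 4 and (4) show that lines 9–11 preserve the invariant. At the end the root is stored, and hence so is all of $\mathcal U$.

We turn to the running time. After sorting the weights, Tarjan's algorithm [14] finds the hierarchy of strong components of the graphs $\mathcal G_{\le g}$ in $O(m\log m)$ steps. This gives, for every edge, the least $g$, if any, such that the edge lies on a cycle of $\mathcal G_{\le g}$. Adding the edges in the order of these thresholds produces the inclusion forest of the $O(m)$ clusters. The thresholds also allow us to list the edges and exits of a cluster in time proportional to their number.

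Repeated squaring gives all $\omega_C$ in $O(m\log(m+k))$ steps. We also store pointers to the ancestors at distances $1,2,4,\dots$ in the forest. With these pointers, line 5 takes $O(\log m)$ lookups.

There are at most $k|V|$ calls of `Build`. By Lemma 1, they scan at most $km$ edges and exits in total. There are thus $O(km\log m)$ lookups and insertions. Within one call, all $z_u$ are obtained by a single backward run of Dijkstra's algorithm on $C$. For this purpose each exit $e$ with $z_{s_e}\ne\top$ is redirected to a new sink and given the weight $w(e)z_{s_e}$. These runs take $O(km\log m)$ steps altogether. □

## 6 Iterated Algorithm for Multicosts of Finite Index

**Algorithm 2: Iterated Cover Algorithm**

**Data:** A trim graph $\mathcal G$ weighted by $S_1\times\dots\times S_n$, and bounds $k_i$ on the indices of $S_i$ for $i<n$.
**Result:** An optimal path and the optimal subgraph $\mathcal{OG}$.

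```
1  H_0 = G;
2  for i = 1,…,n−1 do
3    H_i = OptimalCover(H_{i−1} with the weights in S_i, k_i);
4  with the weights in S_n, find an optimal path of H_{n−1} by Dijkstra's
     algorithm, and its optimal subgraph by (1);
5  return their images in G;
```

**Theorem 1.** *Let $S_1,\dots,S_n$ be cost monoids. Suppose that for each $i<n$ we are given an integer $k_i$ bounding the index of $S_i$, and put $K=k_1\cdots k_{n-1}$. Algorithm 2 finds an optimal path and the optimal subgraph in*

$$O\big((n+\log K)\,Km\log(Km)\big)$$

*steps. If a bound $k_n$ on the index of $S_n$ is also given, one further iteration produces a cover of all optimal paths with at most $k_1\cdots k_n$ vertices over each vertex of $\mathcal G$.*

*Proof.* Let $\Pi_0=\mathcal P(v_r,v_g)$, and let $\Pi_i$ consist of the members of $\Pi_{i-1}$ with the least $i$th cost coordinate. Then $\Pi_n$ is the set of optimal paths.

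If $\mathcal H_{i-1}$ covers $\Pi_{i-1}$, its $S_i$-optimal paths map onto $\Pi_i$. By induction, $\mathcal H_i$ is therefore a trim cover of $\Pi_i$. The $S_n$-optimal paths of $\mathcal H_{n-1}$ map onto $\Pi_n$, so line 5 returns an optimal path and $\mathcal{OG}$.

By Lemma 1, the graph $\mathcal H_i$ has at most $k_1\cdots k_i$ vertices over each vertex of $\mathcal G$, and at most $k_1\cdots k_i\,m$ edges. This proves the last assertion. By Proposition 1, iteration $i<n$ takes $O(Km\log(Km)\log 2k_i)$ steps, and line 4 takes $O(Km\log(Km))$ steps. Summing over $i$ gives the bound. □

For $K=1$ we recover Proposition 2 of [13]. Non-regular factors increase $K$, while regular factors and the last factor do not.

**Remark 1.** On an acyclic graph all clusters are single vertices and $\omega_C=\mathbf 1$, so no bounds on the indices are needed. Algorithm 2 is then correct for every multicost. Its time bound holds with $k_i$ replaced by the largest number of live states over a vertex in iteration $i$.

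## 7 Lower Bounds

All graphs in this section are *chains*. A chain has vertices $v_0,\dots,v_t$, root $v_0$, and goal $v_t$. Its $i$th *layer* is a set of parallel edges from $v_{i-1}$ to $v_i$. Unspecified coordinates of weights are units.

We first show that the size bound of Theorem 1 is attained for every multicost whose factors have finite index.

**Proposition 2.** *If each $S_i$ has a ladder of length $k_i$, then there is a graph with $2(k_1+\dots+k_n)$ edges such that every cover of its optimal paths has at least $k_1\cdots k_n$ vertices over one vertex.*

*Proof.* Take $2n$ layers. In coordinate $i$, the edges of layer $i$ carry the elements $a_1,\dots,a_{k_i}$ of the ladder in $S_i$, and those of layer $n+i$ carry $b_1,\dots,b_{k_i}$. The two halves of a path are described by tuples $I$ and $J$, and the path is optimal exactly when $I\le J$ coordinatewise. If lifts of the paths $(I,I)$ and $(J,J)$ meet over $v_n$, then $(I,J)$ and $(J,I)$ are both optimal. Hence $I=J$. □

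We now consider ordinary running time, with $n$ part of the input and $N$ denoting the input length. Monoid elements may have any fixed encoding by strings. We use the following standard consequences of the hypotheses of [9] and the sparsification lemma [10].

- Under ETH, there is $\eta>0$ such that 3-SAT with $M$ clauses cannot be decided in time $O(2^{\eta M})$.
- Under SETH, for every $\epsilon>0$ there are $W$ and $\Delta$ such that $W$-SAT with $\nu$ variables, each occurring in at most $\Delta$ clauses, cannot be decided in time $O(2^{(1-\epsilon)\nu})$.

The next reduction extends the idea behind the hardness of paths with forbidden pairs [6].

**Theorem 2.** *For every non-regular cost monoid $S$, GSPP over $S^n$ is NP-hard. Under ETH, there is an absolute constant $\delta>0$ such that, if $S$ has a ladder of length $k\ge2$, then GSPP over $S^n$ has no algorithm with running time $O(k^{\delta n}N^d)$ for any constant $d$.*

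*Proof.* Fix a ladder of length $k$ and value $c$, and put $\ell=\lfloor\log_2k\rfloor$. Given a 3-CNF formula with $M$ clauses, divide the clauses into $t$ groups of at most $\lceil M/t\rceil$ clauses. Layer $i$ has one edge for each assignment to the variables of group $i$ that satisfies that group.

For $i<j$, let $X_{ij}$ consist of the variables that occur in groups $i$ and $j$ and in no group between them. A root-to-goal path describes a satisfying assignment exactly when its edges in layers $i$ and $j$ agree on $X_{ij}$ for all $i<j$. We have $\sum|X_{ij}|\le3M$.

Split each $X_{ij}$ into as few blocks of at most $\ell$ variables as possible. Number the assignments to each block by distinct elements of $\{1,\dots,k\}$, and give each block two coordinates. In these coordinates:

- an edge of layer $i$ that gives the block the value $h$ has weight $(a_h,a_{k+1-h})$;
- an edge of layer $j$ that gives the block the value $h'$ has weight $(b_{h'},b_{k+1-h'})$.

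Both products are at least $c$. The first equals $c$ exactly when $h\le h'$, and the second exactly when $h\ge h'$. Thus the formula is satisfiable if and only if some path has cost $(c,\dots,c)$. In that case every optimal path has this cost and describes a satisfying assignment. Inspecting one optimal path therefore decides satisfiability.

With $k=2$ and $t=M$, the graph has at most $8M$ edges and $n\le6M$. This proves NP-hardness.

For the second claim, let $t$ be a constant. Then $n\le6M/\ell+2t^2$ and $N\le2^{3M/t}M^{O(1)}$, and the instance can be written down within the latter bound. Since $\log_2k\le2\ell$, an algorithm as in the statement, with $d\ge1$, would decide 3-SAT in time

$$2^{(12\delta+3d/t)M}M^{O(1)}.$$

Taking $\delta=\eta/24$ and $t\ge12d/\eta$ contradicts ETH. □

Call $S$ **efficiently computable** if the products of two lists of elements can be compared in time polynomial in the total length of the lists. Every finite cost monoid has this property.

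**Corollary 1 (Classification).** *Let $S$ be an efficiently computable cost monoid, and consider GSPP over $S^n$ with $n$ part of the input.*

1. *Unless $\mathrm P=\mathrm{NP}$, it is solvable in polynomial time if and only if $S$ has index $1$.*
2. *Under ETH, it is solvable in time $2^{O(n)}N^{O(1)}$ if and only if $S$ has finite index.*

*Proof.* Suppose that $S$ has finite index $k$. Represent every element formed by Algorithm 2 as a list of input weights. In Algorithm 1, a level of recursion or an application of (5) adds at most $|V|+k+1$ factors to a list. There are at most $k|V|$ components, so all lists have length polynomial in $k^nm$. Theorem 1 then gives the running time $(k^nN)^{O(1)}$, which proves both upper bounds.

The converse in the first statement is the NP-hardness in Theorem 2. If the index is infinite, Theorem 2 applies with every $k$, and $k^\delta$ exceeds any prescribed base. This proves the converse in the second statement. □

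We next show that the exponent of $K$ is optimal. Enforcing consistency of blocks of variables through sums follows Abboud, Bringmann, Hermelin, and Shabtay [1]. We use a quadratic penalty in the last coordinate where they use average-free sets.

**Theorem 3.** *Assume SETH. For every $\epsilon\in(0,1)$, there is a commutative cost monoid $Q$ of finite index $k$ such that GSPP over $Q^n\times\mathbf R_+$, with integer weights in the last coordinate, has no algorithm with running time $O(k^{(1-\epsilon)n}N^d)$ for any constant $d$.*

*Proof.* Take the $W$ and $\Delta$ that SETH provides for $\epsilon/2$. Choose $\ell$ so large that

$$(1-\epsilon)\Big(1+\frac{\log_2(\ell\Delta)}{\ell}\Big)<1-\frac\epsilon2.$$

Put $r=\ell\Delta$, $R=2^\ell-1$, and $Q=Q_{r+1,\,rR}$. By Example 1, the index of $Q$ is $k=rR+1\le\ell\Delta\,2^\ell$.

Divide the $\nu$ variables into $n=\lceil\nu/\ell\rceil$ blocks of size $\ell$, adding dummy variables if necessary. Identify assignments to a block with the integers $0,\dots,R$. Each block meets at most $r$ clauses. Add trivially true clauses on single blocks until each block meets exactly $r$. Assign one $Q$-coordinate to each block, and form the following layers.

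- A block has a layer with one edge for each value $h_0$. This edge has weight $(1,rh_0)$ in the coordinate of the block and $r(R^2-h_0^2)$ in the last coordinate.
- A clause has a layer with one edge for each assignment to the blocks it meets that satisfies it. For each such block, with assigned value $h$, the edge has weight $(1,R-h)$ in the coordinate of that block and a summand $h^2$ in the last coordinate.

The instance has size polynomial in $\nu$. Consider a root-to-goal path and a block. Let $h_0$ be the value chosen in the layer of the block, and let $h_1,\dots,h_r$ be the values chosen by its clauses. The coordinate of the block is $\mathsf{ok}$ if $\sum_{j=1}^rh_j\ge rh_0$, and $\infty$ otherwise. The block's contribution to the last coordinate is

$$rR^2+\sum_{j=1}^r(h_j-h_0)^2+2h_0\Big(\sum_{j=1}^rh_j-rh_0\Big).$$

When its coordinate is $\mathsf{ok}$, this contribution is at least $rR^2$, with equality exactly when all $h_j$ equal $h_0$. Hence the formula is satisfiable if and only if the optimal cost is $(\mathsf{ok},\dots,\mathsf{ok},nrR^2)$.

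By the choice of $\ell$, an algorithm as in the statement would decide satisfiability in time $O(2^{(1-\epsilon/2)\nu})$, a contradiction. □

**Remark 2.** Some restriction on the monoids is needed even for two objectives. Let $Q$ be an ordinal sum of all $Q_{D,T}$, with integers written in binary. Consider a knapsack instance with $D\ge2$ items and capacity $T$. For an item of size $s$ and profit $p$, take a layer with two edges of weights $((1,s),0)$ and $((1,0),p)$ in $Q_{D,T}\times\mathbf R_+$. An optimal path respects the capacity and minimizes the profit left behind. Thus GSPP over $Q\times\mathbf R_+$ is NP-hard.

## 8 Summary

Regularity is the first level of a hierarchy of cost monoids measured by the ladder index. Splitting vertices extends iterated Dijkstra search to every finite level. Given bounds on the indices, the number of steps is near-linear in the size of the graph and in the product of those bounds, and under SETH the exponent of that product is optimal. For powers of an efficiently computable monoid, the index determines both when polynomial time is possible, assuming $\mathrm P\ne\mathrm{NP}$, and when single-exponential dependence on the number of rules is possible, assuming ETH.

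Two questions remain open. The first is the exact base of the exponential for an individual monoid; for a finite monoid of index $k$, our results place it between $k^\delta$ and $k$ under ETH. The second is which monoids of infinite index admit polynomial algorithms when the number of rules is fixed.
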